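# Tower-Type Width and Gradient Dynamics of Mean-Field ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons gradient flow needs in the mean-field regime has remained a basic open question in the theory of two-layer networks. We study it for ReLU networks with Gaussian hidden weights, fixed random output signs and the square loss, and find that the answer is not bounded by any fixed number of exponentials. Specifically, we construct $n=4K+6$ points in the plane that $n$ neurons fit exactly. At every width up to a tower of exponentials of height $K$, gradient flow fails to fit them with probability at least $0.97$, even in infinite time. At larger widths it needs a time of the same size. Conversely, a tower of data-dependent height suffices to reach any given accuracy on any data set. Lastly, if the output factor $1/m$ is replaced by $m^{-\beta}$ for a fixed $\beta\in[1/2,1)$, a single exponential suffices for our data.

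## 1 Introduction

Gradient flow on a ReLU network can stop at a bad point because the activation patterns it needs have disappeared during training. Lee, Sim and Ye [11] examined this for one neuron by partitioning the parameter space according to activation patterns. They established global convergence in the plane for nonnegative inputs, positive labels and small initialization. They also gave a counterexample in dimension three, and asked for more general conditions that guarantee convergence.

The usual remedy is width. When the output of $m$ neurons is scaled by $m^{-1/2}$, a width polynomial in the size and conditioning of the data is enough [9, 14], but the features hardly change. The mean-field scaling $1/m$ lets them change. Here Chizat and Bach [6] showed, under regularity and support assumptions, that the infinite-width flow can only converge to a global minimizer. Further conditional results appear in [15, 17]. None of these says how large $m$ must be, a gap discussed in [1].

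Quantitative guarantees are available for special inputs: linearly independent [5], orthogonal [3] or weakly correlated [7]. On the negative side, Boursier and Flammarion [2] found three points on which training fails at every width. In their example both layers are trained from a small initialization whose output weights dominate the hidden weights. This leaves open the cost of global convergence in a model where it does hold. Could some polynomial or exponential bound cover all finite data sets?

We answer this question for networks whose hidden layer is trained, the setting also studied in [5, 9, 14]. Our results are the following.

- **A tower is necessary.** For $n=4K+6$ planar points, both the width and the training time must exceed a tower of height $K$ (Theorem 4.1). The scale and conditioning of these data are only $2^{\mathrm{poly}(n)}$. Hence no elementary function of these quantities bounds the required width. This is our main result.
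- **A tower is sufficient.** For every data set and accuracy, a tower of data-dependent height suffices (Theorem 4.5).
- **The effect is specific to the mean-field scaling.** With output factor $m^{-\beta}$ for fixed $\beta\in[1/2,1)$, width $2^{\mathrm{poly}(n)}$ fits the same data (Proposition 4.6).

The first phase of our construction is a form of the early alignment described in [2, 12], and we use the spline description of planar networks as in [16]. Lemma 3.2 is a continuous-time version of bounds on products of projections [10, 13]. The upper bound adapts the escape argument of [6]. The new ingredient is a way to make alignment repeat, so that each plateau of the loss is exponentially longer than the previous one. The longer proofs are collected in the appendix.

## 2 Preliminaries

**Notation.** We write $[z]_+=\max(z,0)$, and $\Pi_U$ for the orthogonal projection onto $U$. Let $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=e^{\mathrm{Tow}(k)}$. The *mass* of a set $S$ of neurons is $|S|/m$, and its *first moment* is $\frac1m\sum_{j\in S}\|w_j\|$.

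**Gradient flows of wide ReLU networks.** For data $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d\setminus\{0\}$, let
$$f(x)=\frac1m\sum_{j=1}^m s_j[w_j^Tx]_+,\qquad r_i=y_i-f(x_i),\qquad L=\tfrac12\|r\|^2 .$$
The signs $s_j\in\{\pm1\}$ are uniform and remain fixed. The initial weights are $w_j(0)\sim N(0,I)$, and all these variables are independent. We call a neuron positive or negative according to $s_j$.

The *potential* of $z\in\mathbb R^n$ is
$$\Phi_z(w)=\sum_i z_i[w^Tx_i]_+ ,$$
and we abbreviate $\Phi_{r(t)}$ to $\Phi$. A *face* is a nonempty set of weights with prescribed signs in $\{-,0,+\}$ for all $w^Tx_i$. A *partition* is an open face. Potentials are linear on faces.

A *gradient flow* is a locally absolutely continuous path such that, for every $j$ and almost every $t$:

- **F1** The vector $s_j\dot w_j$ is a convex combination of the gradients of $\Phi$ on the partitions whose closures contain $w_j$.
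- **F2** If there are exactly two such partitions and $s_j\Phi$ is convex across their common boundary, then $s_j\dot w_j$ is one of the two gradients.

Inside a partition this says $\dot w_j=-m\nabla_{w_j}L$. Condition F2 prevents a neuron from balancing on a boundary that repels it. Both conditions hold for solutions of the limiting subgradient equation $\dot w\in-m\,\partial L(w)$; see [8] for their existence. Our results apply to every gradient flow, so uniqueness is not needed.

**Training data set.** For the lower bound, take $d=2$ and write $w=(u,v)$. Put
$$\xi_0=1,\qquad \xi_0'=-1,\qquad \xi_k=3^{-k},\qquad \xi_k'=2\xi_k\qquad(1\le k\le K).$$
These numbers and $0$ are the $2K+3$ *knots*. For each knot $\zeta$, the inputs include the two points
$$\pm\sqrt{2\omega_\zeta}\,z_\zeta,\qquad z_\zeta=(\zeta,-1).$$
The weights are $\omega_{-1}=\omega_0=\omega_1=1$, $\omega_{\xi_k}=\eta^k$ and $\omega_{\xi_k'}=\theta_k\eta^k$. Here $\eta$ is a small absolute constant, and $\theta_k\in[1/2,2]$ is chosen in Proposition 3.3. The activation boundaries are the lines $v=\zeta u$.

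For a vector $a$ indexed by the knots, put $(Da)(\zeta)=\sum_\xi a(\xi)|\zeta-\xi|$. For $l\in\mathbb R^2$, let $T(a,l)\in\mathbb R^n$ have the entries
$$\sqrt{\omega_\zeta/2}\,\big((Da)(\zeta)\pm l^Tz_\zeta\big).$$
Its potential is
$$\Phi_{T(a,l)}(w)=\sum_\zeta\omega_\zeta\Big((Da)(\zeta)\,|w^Tz_\zeta|+(l^Tz_\zeta)(w^Tz_\zeta)\Big),\tag{1}$$
the sum of an even part and a linear part.

At level $k\ge1$, call a knot *old* if it lies outside $(0,\xi_{k-1})$. Let $V_k$ consist of all $T(a,l)$ with $a$ supported on the old knots. Define $h_k=T(a_k,0)$ as follows.

- The vector $a_0$ equals $\big(1,-\frac{1+\sqrt{17}}2,1\big)$ on $(-1,0,1)$ and vanishes elsewhere.
- For $k\ge1$, the vector $a_k$ equals $1/2$ at $\xi_k$ and $\xi_k'$, and vanishes on $(0,\xi_k)$. Its old entries are determined by $h_k\perp V_k$.

The vectors $h_k$ are mutually orthogonal. We write $H_k=\Phi_{h_k}$. The labels are
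$$y=\Lambda\sum_{k=0}^K\rho_kh_k,\qquad \rho_k=\delta^k .$$

**Constants.** The letters $c,C$ denote positive quantities between $2^{-\mathrm{poly}(K)}$ and $2^{\mathrm{poly}(K)}$ that depend only on the inputs. They may change from line to line. Constants in $O(\cdot)$ are absolute.

We choose $\delta=2^{-\mathrm{poly}(K)}$ so that $C\sqrt\delta$ is small for every such $C$ that occurs, and put $\varepsilon_k=\delta^{3K+2-2k}$. The letter $B$ denotes a quantity at most $2^{\mathrm{poly}(K)}$ that may also depend on $\delta$.

Finally, $o(1)$ denotes a quantity of size at most $B\Lambda^{-1/4}$. We choose $\Lambda=2^{\mathrm{poly}(K)}$ last, so that all these quantities are smaller than $\varepsilon_0^2$.

## 3 Partitions and potentials of wide ReLU networks

The first two lemmas hold for arbitrary data. For a face $P$, let $J_P$ be the linear map that agrees with $w\mapsto([w^Tx_i]_+)_i$ on $P$ and vanishes on $P^\perp$. Thus $J_P^Tz$ is the gradient of $\Phi_z$ along $P$. We write $J_j$ for the map of the face containing $w_j$.

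**Lemma 3.1.** For almost every $t$,
$$\dot w_j=s_jJ_j^Tr,\qquad \frac d{dt}\Phi_z(w_j)=z^TJ_j\dot w_j,\qquad \dot r=-\Theta r,\quad\text{where }\ \Theta=\frac1m\sum_jJ_jJ_j^T .$$

Let $U_P$ be the range of $J_P$, and let $U_*$ be the sum of all these ranges. Choose $\chi\ge2$ so that the nonzero singular values of every $J_P$ lie in $[1/\chi,\chi]$, and
$$\|\Pi_{U+U_P}z\|\le\chi\big(\|\Pi_Uz\|+\|\Pi_{U_P}z\|\big)\tag{2}$$
for every $z$, every face $P$ and every sum $U$ of ranges. The average distance that neurons have left to travel is then controlled by the current residual.

**Lemma 3.2 (Length of the flow).** At every width and every time $t$,
$$\frac1m\sum_j\int_t^\infty\|\dot w_j\|\le(3\chi)^{8n^2}\,\|\Pi_{U_*}r(t)\| .$$

We now return to the planar data. Define the open double cones
$$I_k=\{0<v/u<\xi_{k-1}\},\qquad \Omega_k=\{\xi_k<v/u<\xi_k'\}\qquad(k\ge1),$$
together with $I_0=\{v\ne0\}$ and $\Omega_0=\{|v|>|u|\}$. The cones $I_k$ are nested, and $\Omega_k\subset I_k$ is adjacent to $I_{k+1}$. Each $\Omega_k$ consists of two opposite partitions, called its *halves*.

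Every $w$ is a nonnegative combination of the two vectors of the form $\pm(1,\xi)$ that bound a partition whose closure contains $w$. Call the coefficients $\alpha_\xi(w)$ the *coordinates* of $w$, and set all other coordinates to zero. Since $|w^Tz_\zeta|=(D\alpha(w))(\zeta)$, the vector of network outputs is
$$T(A,\ell),\qquad A=\frac1m\sum_js_j\alpha(w_j),\qquad \ell=\frac1m\sum_js_jw_j .\tag{3}$$

The next proposition says that $H_k$ draws the positive neurons of $I_k$ into $\Omega_k$.

**Proposition 3.3.** The map $T$ is injective. Its norm, the norm of its inverse on its range, and $\chi$ can all be bounded by $C$. Moreover, the $\theta_k$ can be chosen so that the following hold for every $k\ge1$.

1. $H_k$ is positive on $I_k$ and zero elsewhere. Its gradient along every face in $I_k$ has norm at least $c$.
2. For $u>0$, the gradient of $H_k$ on $\Omega_k$ is $\kappa_k(1,\frac32\xi_k)$, where $c\le\kappa_k\le C$. On partitions with slopes in $(0,\xi_k)$, its inner product with $(-\xi_k,1)$ is at least $c$. On the partition with slopes in $(\xi_k',\xi_{k-1})$, its inner product with $(\xi_k',-1)$ is at least $c$.
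3. $a_k(\xi_{k-1}')\ge c$.

## 4 Gradient flow dynamics

**Theorem 4.1 (A tower is necessary).** Let $K$ be sufficiently large. The $n=4K+6$ planar points of Section 2 have input norms in $[2^{-O(n)},2]$ and labels of size at most $2^{\mathrm{poly}(n)}$. They can be fitted exactly by $n$ neurons of suitable signs. For every width $m$, with probability at least $0.97$, every gradient flow satisfies the following.

1. $L(t)\ge1$ for all $t\le\mathrm{Tow}(K)$.
2. If $m\le\mathrm{Tow}(K)$, then $L(t)\ge1$ for all $t\ge0$.

Informally, the components $h_0,h_1,\dots$ are fitted in order, and fitting $h_k$ requires positive neurons in $I_k$. If their mass is $p_k$, this takes time of order $1/p_k$. During that time, the same force removes from $I_{k+1}$ every neuron whose initial norm is much less than $1/p_k$. Only a Gaussian tail remains, so $p_{k+1}$ is exponentially small in $1/p_k$. The difficulty is to show that the removed neurons do not come back.

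In Sections 4.1 and 4.2 and their proofs, we divide all weights and labels by $\Lambda$. This leaves time unchanged.

### 4.1 Weight initialization

Let $g$ be the gradient of $H_0$ on the upper half of $\Omega_0$. We use the following properties of the initial weights.

- **G1** $\frac1m\sum_j\exp(\Lambda\|w_j(0)\|)\le500$.
- **G2** No neuron lies on $v=0$. Split the positive neurons by the sign of $v$, and the negative neurons by their side of the line $\mathbb Rg$. Each of the four groups has mass within $10/\sqrt m$ of $1/4$.
- **G3** The neurons within angle $\Lambda^{-1/4}$ of $\mathbb Rg$ have mass at most $100\Lambda^{-1/4}$.

By the Markov and Chebyshev inequalities, each property fails with probability at most $0.01$. We assume all three from now on. By G1, the initial first moment is at most $7/\Lambda$.

**Proposition 4.2 (Initial alignment).** Suppose $m\ge K/2$. At some time $t_1\le B$, the following hold.

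1. $\|r-\sum_{k\ge1}\rho_kh_k\|\le\varepsilon_1$.
2. The set $\mathcal K_0$ of positive neurons with $\|w(0)\|\le1/3$ lies in $\Omega_0$, with both coordinates at least $c$.
3. Every positive neuron outside $I_1$ has $|v|\ge1/4$.
4. A set $\mathcal K^-$ of negative neurons lies on $\{v=0,\ |u|\ge1\}$. The other negative neurons have mass and first moment $o(1)$.

The part of $\mathcal K_0$ in either half of $\Omega_0$, and the part of $\mathcal K^-$ on either half-line, has mass $\frac14+O(m^{-1/2})+o(1)$.

### 4.2 Successive plateaus

Let $\pi_k(t)$ be the mass of the positive neurons in $\Omega_k$. Given $t_k<\infty$, define
$$\gamma_k(t)=\rho_k\exp\Big(-\kappa_k\int_{t_k}^t\pi_k\Big),\qquad e_k=r-\gamma_kh_k-\sum_{j>k}\rho_jh_j .$$
Let $t_k'$, $t_k''$ and $t_{k+1}$ be the first times at which $\gamma_k$ equals $\frac34\rho_k$, $\frac12\rho_k$ and $\varepsilon_k/\delta$, respectively. These times may be infinite. We call $[t_k,t_{k+1}]$ *stage $k$*.

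If $t_k'<\infty$, let $\mathcal N_k$ be the set of positive neurons in $I_k$ at time $t_k'$, and let $p_k$ be its mass. Let $\mathcal N_0$ be the set of all positive neurons, and put $p_0=1/2$.

**Proposition 4.3 (No return).** Suppose $m\ge K/2$, and let $1\le k\le K$ with $t_k<\infty$.

- **E1** Throughout stage $k$, we have $\|e_k\|\le2\varepsilon_k$.
- **E2** Between $t_k'$ and $t_{K+1}$, every positive neuron in $I_k$ belongs to $\mathcal N_k$.

**Proposition 4.4 (Loss of mass).** In the same setting, if $t_k'<\infty$, then
$$0<p_k\le\exp\big(-\sqrt\Lambda/p_{k-1}\big)\qquad\text{and}\qquad t_k''-t_k'\ge c/p_k .$$

*Proof of Theorem 4.1.* The size bounds follow from the construction. By (3), an exact fit means $\ell=0$ and $A=A^*:=\sum_k\rho_ka_k$. Two opposite neurons per knot achieve this.

Suppose first that $m<K/2$. Then $A$ has fewer than $K$ nonzero entries, whereas $A^*(\xi_k)\ge\rho_k/4$ for all $1\le k\le K$. Hence $\|r\|\ge c\rho_K$ at all times.

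Now suppose $m\ge K/2$. By E1, orthogonality and monotonicity of the loss, $\|r\|\ge c\rho_K$ until $t_K''$. If $t_K''$ is finite, Proposition 4.4 gives $1/p_k\ge\sqrt\Lambda\,\mathrm{Tow}(k)$ for $1\le k\le K$ by induction. Therefore
$$m\ge1/p_K>\mathrm{Tow}(K),\qquad t_K''\ge c/p_K>\mathrm{Tow}(K).$$
In the original scale, the residual bound $\Lambda c\rho_K$ exceeds $\sqrt2$. ∎

### 4.3 Global convergence

Sufficient width does overcome this obstruction, on any data set.

**Theorem 4.5 (A tower is sufficient).** For any inputs $X=(x_i)$ in any dimension, there is a constant $C_X$ with the following property. Let $y$ be any labels, let $0<\epsilon<1$, and put
$$h=\Big\lceil C_X\log\frac{2+\|y\|}{\epsilon}\Big\rceil .$$
If $m\ge\mathrm{Tow}(h)$, then with probability at least $0.9$, every gradient flow has $L(t)\le L_*+\epsilon$ for all $t\ge\mathrm{Tow}(h)$. Here $L_*$ is the infimum of the loss over networks of all widths.

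The last statement is of the type known from lazy training [4, 9]. It shows that our data are much easier at other scalings.

**Proposition 4.6.** Replace the factor $1/m$ in $f$ by $m^{-\beta}$, where $1/2\le\beta<1$. For the data of Theorem 4.1, every width $m\ge2^{\mathrm{poly}(n)/(1-\beta)}$ gives $L(t)\to0$ exponentially fast, with probability at least $0.9$.

## 5 Conclusion and future work

With fixed output signs, sufficiently wide mean-field ReLU networks approach the optimal loss on every finite data set. However, the required width and time are not elementary, already in the plane. The cause is that a long plateau empties the partitions that will be needed next. A useful quantitative theory must therefore restrict the data or supply a mechanism that refills these partitions.

**Limitations.** The two towers do not have matching heights. The lower bound has height linear in $n$, while the upper bound depends on the conditioning of the inputs. Our data are a worst-case construction spanning exponentially many scales, and the result says nothing about typical data. We treat neither trained output weights nor discrete steps. It remains open whether a tower is also needed for smooth activations.

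# Appendix

## A Proofs of lemmas, propositions and theorems

### A.1 Partitions and potentials

*Proof of Lemma 3.1.* An absolutely continuous function has derivative zero almost everywhere on its zero set. Applied to each $w_j^Tx_i$, this shows that $\dot w_j$ lies in the span of the current face for almost every $t$. It also gives the stated chain rule. By continuity of $\Phi$, all gradients allowed in F1 have the same projection $J_j^Tr$ onto that span. The remaining identities follow. ∎

*Proof of Lemma 3.2.* Put $\lambda=1/(3\chi)$ and $W=(3\chi)^{2n+5}$. For $1\le l\le\dim U_*$, define
$$M_l=\min_{\dim U\ge l}\lambda^{\dim U}\|\Pi_Ur\|,$$
where $U$ runs over sums of ranges. Set $M=\sum_lW^lM_l$.

Fix a time at which all these functions are differentiable and Lemma 3.1 holds. Let $U_l$ be a minimizer, and put $U_0=\{0\}$. If $\Pi_{U_l}r=0$, then $\dot M_l=0$. Otherwise, $\dot M_l$ is the average over $j$ of the contributions
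$$-\lambda^{\dim U_l}\,\frac{(\Pi_{U_l}r)^TJ_jJ_j^Tr}{\|\Pi_{U_l}r\|}.$$

Consider a neuron in a face $P$ with $b:=\|\Pi_{U_P}r\|>0$; all other neurons have zero velocity and contribute nothing. Its contribution is always at most $\chi^2b$. If $U_P\subset U_l$, it is at most $-\lambda^nb^2/(\chi^2\|\Pi_{U_l}r\|)$. If $U_P\not\subset U_l$, then $\|\Pi_{U_l}r\|<b$, since otherwise (2) would make $U_l+U_P$ a better choice than $U_l$.

Take the largest $l\ge0$ with $U_P\not\subset U_l$. Then $l<\dim U_*$, and
$$M_{l+1}\le\|\Pi_{U_l+U_P}r\|\le2\chi b .$$
Thus $\|\Pi_{U_{l+1}}r\|\le2\chi\lambda^{-n}b$, and the contribution to $\dot M_{l+1}$ is at most $-\lambda^{2n}b/(2\ch i^3)$, where the denominator is $2\chi^3$. Contributions with larger indices are nonpositive. Hence the total contribution to $\dot M$ is at most
$$W^lb\Big(2\chi^2-\frac{W\lambda^{2n}}{2\chi^3}\Big)\le-\chi b\le-\|\dot w_j\| .$$
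Integrate, and use $0\le M\le2W^n\|\Pi_{U_*}r\|$. ∎

*Proof of Proposition 3.3.* Let $\psi$ be continuous on $[-1,1]$ and affine between consecutive knots. Then $\psi=Da$ for exactly one $a$. At an interior knot, $a$ is half the jump of $\psi'$. At the endpoints,
$$a(\pm1)=\tfrac14\big(\psi(1)+\psi(-1)\big)\mp\tfrac12\psi'(\pm1).\tag{4}$$
This gives the claims about $T$.

Each $U_P$ is the image under $T$ of a span of vectors $(\mathbf 1_\xi,\pm(1,\xi))$, where $\mathbf 1_\xi$ is a coordinate vector. Their entries are bounded multiples of $3^{-K}$. Cramer's rule therefore gives $\chi\le2^{\mathrm{poly}(K)}$.

Fix $k\ge1$ and write $\psi=Da_k=\psi^0+\psi^1$. Here $\psi^0$ is the trapezoid supported on $[0,3\xi_k]$ that equals $-\xi_k$ on $[\xi_k,2\xi_k]$. The function $\psi^1$ is affine between old knots.

Test $h_k\perp V_k$ against the hat functions on the old knots. This shows that $\psi^1$ vanishes at all old knots except $0$ and $\xi_{k-1}$. Its values $b_0,b_1$ at those two knots satisfy
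$$b_0=-\sum_{0<\zeta<\xi_{k-1}}\omega_\zeta\psi(\zeta)\Big(1-\frac{\zeta}{\xi_{k-1}}\Big),\qquad
\eta^{k-1}b_1=-\sum_{0<\zeta<\xi_{k-1}}\omega_\zeta\psi(\zeta)\frac{\zeta}{\xi_{k-1}} .$$
The weights in each sum add up to at most $4\eta^k$, so $b_0,b_1=O(\eta\xi_k)$. The terms at $\xi_k$ and $\xi_k'$ then dominate both sums, which gives $b_0,b_1\ge c$.

For $k\ge2$, we obtain $a_k(\xi_{k-1}')=b_1/(2\xi_{k-1})$. For $k=1$, (4) gives $a_1(-1)=b_0/2+b_1/4$. This proves item 3.

At a knot $\xi$, we have $H_k(1,\xi)=h_k^TT(\mathbf 1_\xi,0)$. This vanishes at the old knots, so $H_k=0$ outside $I_k$.

Put $\widehat H=H_k/(2\eta^k\xi_k)$. By (1), the derivative of $\widehat H(1,\cdot)$ jumps by $-1+O(\eta)$ at $\xi_k$ and by $-\theta_k+O(\eta)$ at $\xi_k'$. Its jumps in $(0,\xi_k)$ have total size $O(\eta)$. Since $\widehat H(1,\cdot)$ vanishes at $0$ and $3\xi_k$, for $u>0$ we get
$$\nabla\widehat H=\begin{cases}
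\big(O(\eta\xi_k),\ \frac{2+\theta_k}3+O(\eta)\big), & 0<v/u<\xi_k,\\[2pt]
\big(\xi_k+O(\eta\xi_k),\ \frac{\theta_k-1}3+O(\eta)\big), & \xi_k<v/u<2\xi_k,\\[2pt]
\big(\frac{1+2\theta_k}3+O(\eta)\big)\,(3\xi_k,-1), & 2\xi_k<v/u<3\xi_k .
\end{cases}$$
The middle vector has slope $\frac32\xi_k$ precisely when a continuous expression of the form
$$\tfrac13(\theta_k-1)-\tfrac32\xi_k^2+O(\eta)$$
vanishes. This expression is negative at $\theta_k=1/2$ and positive at $\theta_k=2$. It depends only on $\theta_k,\dots,\theta_K$, so we can choose these parameters in decreasing order of $k$. Items 1 and 2 now follow from the displayed gradients. ∎

### A.2 Weight initialization

*Proof of Proposition 4.2.* Assign each positive neuron the half of $\Omega_0$ given by the initial sign of $v$. Assign each negative neuron the half-line of $\{v=0\}$ on its initial side of $\mathbb Rg$. Let $\Theta_0$ be the matrix $\Theta$ computed with these assigned faces. It has range $V_1$ and annihilates $h_1,\dots,h_K$.

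**The reference flow.** Use the coordinates $(a,l)\in\mathbb R^3\times\mathbb R^2$ on $V_1$. By (1), (3) and G2, the matrix of $\Theta_0$ is within $O(\eta+m^{-1/2})$ of the direct sum of
$$\mathrm{diag}\big(\tfrac14,\tfrac12,\tfrac14\big)\begin{pmatrix}5&2&1\\2&2&2\\1&2&5\end{pmatrix}
\qquad\text{and}\qquad \mathrm{diag}\big(2,\tfrac32\big).$$
The eigenvalues of this sum are $\frac{5-\sqrt{17}}4,\ 1,\ \frac32,\ 2,\ \frac{5+\sqrt{17}}4$. The smallest has eigenvector $a_0$. Since they are distinct, we have, uniformly in $t\ge0$,
$$e^{-t\Theta_0}h_0=\gamma(t)\,T\big((a_0,0)+O(\eta+m^{-1/2})\big),\qquad \gamma(t)=e^{-\kappa t},$$
with $\kappa\in[0.2,0.25]$.

Define $t_1$ by $\gamma(t_1)=\varepsilon_0/\delta$, and put $e=r-e^{-t\Theta_0}y$. Then $t_1\le B$ and $\|e(0)\|=o(1)$.

As long as $t\le t_1$ and $\|e\|\le2\varepsilon_0$, on every partition
$$\Big\|\nabla\Phi-\gamma\nabla H^*-\sum_{k\ge1}\rho_k\nabla H_k\Big\|\le\frac{\gamma}{100},\tag{5}$$
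where
$$H^*(u,v)=2|v|-(\sqrt{17}-3)\max(|u|,|v|).$$
The sum in (5) vanishes outside $I_1$, and is negligible while $\gamma\ge\sqrt\delta$. On the partitions of $I_1$ next to $v=0$, it points away from that line.

**Positive neurons.** While $\gamma\ge\sqrt\delta$, the value $|v|$ increases at rate at least $\gamma/2$. Outside $\Omega_0$, so does $|v|-|u|$. Hence each neuron of $\mathcal K_0$ enters its assigned face by time $3\|w(0)\|\le1$. Afterwards, both of its coordinates increase at rate at least $\gamma/3$.

**Negative neurons.** Let $\mathcal K^-$ consist of those with $\|w(0)\|\le\Lambda^{-1/2}$ and with angle at least $\Lambda^{-1/4}$ from $\mathbb Rg$. By G1 and G3, the others have mass $o(1)$.

For $t\le C\Lambda^{-1/2}$, the velocity in $\Omega_0$ is within $C\Lambda^{-1/2}$ of $\mp g$. Thus a neuron of $\mathcal K^-$ that starts in $\Omega_0$ leaves it within time $C\|w(0)\|$, without meeting $\mathbb Rg$.

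Outside $\Omega_0$, (5) makes $|u|-|v|$ increase, and makes $|v|$ decrease to zero within time $C\|w(0)\|$. The neuron then stays on its assigned half-line, because both adjacent partitions push toward it. From then on, $|u|$ increases at rate at least $\gamma$.

**The error.** Let $q$ be the mass of the neurons outside their assigned faces. The preceding bounds give $\int q=o(1)$. Also,
$$\dot e=-\Theta e-(\Theta-\Theta_0)e^{-t\Theta_0}y,\qquad \|\Theta-\Theta_0\|\le Cq .$$
Since $\Theta$ is positive semidefinite, $\|e\|=o(1)$. The bound $2\varepsilon_0$ is therefore never reached, and (5) holds until $t_1$.

Items 1, 2 and 4 and the mass estimates follow. For the first moment in item 4, note that every neuron has moved at most $Ct_1$.

It remains to prove item 3. When $\gamma=\sqrt\delta$, every positive neuron has $|v|\ge1$. Afterwards its norm decreases by at most $C\int\gamma\le C\sqrt\delta$, because $H_k\ge0$ for $k\ge1$. It cannot reach $v=0$, which repels it from both sides. Outside the closure of $I_1$, the value $|v|$ increases. On the remaining boundary of $I_1$, we have $|v|=\|w\|/\sqrt2$. This proves item 3. ∎

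### A.3 Successive plateaus

We prove Propositions 4.3 and 4.4 together. Let $\tau\le t_{K+1}$ be the supremum of the times up to which E1 and E2 hold. All statements in this subsection concern times at most $\tau$. We will show that $\tau=t_{K+1}$.

In stage $k$, write
$$\bar r=r-e_k,\qquad \bar H=\Phi_{\bar r}=\gamma_kH_k+\sum_{j>k}\rho_jH_j .$$
By E1, we have $\|e_k\|\le2\delta\gamma_k$.

**Lemma A.1 (Motion during a stage).** The following hold during stage $k$.

1. No negative neuron enters $I_k$, and no positive neuron leaves it.
2. A positive neuron in $\Omega_k$ stays there. Both of its coordinates increase at rate at least $c\gamma_k$.
3. Before $t_k''$, the value $s_jH_k(w_j)$ increases at rate at least $c\rho_k$ for every neuron in $I_k$.
4. Before $t_k''$, a neuron at $w\in I_k$ needs time at most $C\|w\|/\rho_k$ to enter $\Omega_k$ if it is positive, or to leave $I_k$ if it is negative.

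*Proof.* The potential $\bar H$ vanishes outside $I_k$ and is at least $\gamma_kH_k$ inside. Its gradient along each face in $I_k$ therefore has norm at least $c\gamma_k$. The gradient of $\Phi-\bar H$ has norm at most $C\delta\gamma_k$.

By Lemma 3.1, $\bar H(w(t))$ is nonincreasing for a negative neuron. For a positive neuron,
$$\tfrac d{dt}\bar H(w(t))\ge\dot\gamma_kH_k(w)\ge-\kappa_k\bar H(w).$$
This proves item 1.

On $\Omega_k$ we have $\bar H=\gamma_kH_k$, so Proposition 3.3 gives item 2.

Before $t_k''$, all gradients of $\Phi$ are within $C\delta\rho_k$ of those of $\gamma_kH_k$. This gives item 3, and item 4 for negative neurons.

Consider a positive neuron, with $u>0$ by symmetry. By Proposition 3.3 and F1, the value $v-\xi_ku$ increases at rate at least $c\rho_k$ while $v/u\le\xi_k$. The same holds for $\xi_k'u-v$ while $v/u\ge\xi_k'$. This completes item 4. ∎

We next construct clusters $\mathcal K_k\subset\mathcal N_k$ by induction. The hypotheses at time $t_k$ are as follows.

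- **J1** $\|e_k\|\le\varepsilon_k$.
- **J2** $\mathcal K_{k-1}$ has mass at least $p_{k-1}/2$. Its members lie in $\Omega_{k-1}$, with both coordinates at least $c\rho_{k-1}/p_{k-1}$.
- **J3** Every member of $\mathcal N_{k-1}$ outside $I_k$ has $|v|\ge c\rho_{k-1}/p_{k-1}$.
- **J4** Every member of $\mathcal N_{k-1}\setminus\mathcal K_{k-1}$ satisfies $\|w(t_k)\|+1/p_{k-1}\le B\|w(0)\|$.
- **J5** The negative neurons in $I_{k-1}$ have first moment $o(1)$.

Proposition 4.2 gives these for $k=1$. The next two lemmas perform the induction step and show that the $p_k$ decrease. The constants $c,C$ do not deteriorate along the induction. The bound $B$ grows by a factor $2^{\mathrm{poly}(K)}$ per stage, so it remains $2^{\mathrm{poly}(K)}$.

Let $\nu_k(t)$ be the largest norm of a gradient of $\Phi$ on a partition outside $I_k$. It bounds the speed of every neuron outside $I_k$.

**Lemma A.2 (Stability of earlier levels).** After $t_k$, each $\mathcal K_i$ with $i<k$ stays in $\Omega_i$. Moreover,
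$$\int_{t_j}^\tau\nu_k\le\frac{C\rho_j}{p_{k-1}}\qquad(j\ge k),\tag{6}$$
and, for every $z$ in the range of $T$,
$$z^T\Theta z\ge c\,p_{k-1}\|\Pi_{V_k}z\|^2.\tag{7}$$

*Proof.* We argue as long as the clusters remain in their partitions and $\mathcal K^-$ remains in $\{-\frac12\le v/u\le0\}$.

Choose one neuron from each half of $\mathcal K_0$, one from $\mathcal K^-$, and one from each of $\mathcal K_1,\dots,\mathcal K_{k-1}$. Their vectors $J_j^Tz$ determine $\Phi_z$ outside $I_k$, as follows.

- The first two determine the linear part of $\Phi_z$, and its even part at the knots $\pm1$.
- The neuron of $\mathcal K^-$ then determines the even part at the knot $0$.
- The remaining neurons determine it at all other old knots.

Each step has condition number at most $C$. Thus the largest gradient $G$ of $\Phi_z$ outside $I_k$ is at most $C\sum\|J_j^Tz\|$, summed over the chosen neurons.

The values just determined are the inner products of $z$ with the natural spanning vectors of $V_k$. Hence $\|\Pi_{V_k}z\|\le CG$.

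Each group has mass at least $p_{k-1}/4$. Averaging over the choices gives
$$\frac1m\sum_j\|J_j^Tz\|\ge cp_{k-1}G,\qquad \frac1m\sum_j\|J_j^Tz\|^2\ge cp_{k-1}G^2 .$$
The second inequality gives (7). The first, with $z=r$, gives (6) by Lemma 3.2 and $\|r(t_j)\|\le C\rho_j$.

By (6), the members of $\mathcal K_{k-1}$ move at most $C\delta\rho_{k-1}/p_{k-1}$. By J2, they cannot leave $\Omega_{k-1}$. Earlier clusters are covered by the induction.

Finally, the members of $\mathcal K^-$ move at most $C\delta$, so they stay close to $v=0$. Entering $I_1$ there during stage $j$ would mean entering $I_j$, which Lemma A.1 excludes. The conditions assumed at the start therefore persist. ∎

Call a neuron *in transit* during stage $k$ if it lies in $I_k$ and is not a positive neuron in $\Omega_k$. Let $q(t)$ be the mass in transit.

**Lemma A.3 (Formation of a cluster).** Over stage $k$, we have $\int q=o(1)$. Every positive neuron that visits $I_k$ during this stage satisfies
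$$\|w(0)\|\ge\frac1{Bp_{k-1}}.\tag{8}$$
If $t_{k+1}\le\tau$ is finite and $k<K$, then J1–J5 hold at $t_{k+1}$.

*Proof.* For a neuron that visits $I_k$ during the stage, let $E$ be its norm at $t_k$ or at its first entry, whichever is later.

By E2 and Lemma A.2, a positive visitor belongs to $\mathcal N_{k-1}\setminus\mathcal K_{k-1}$. Thus J4 gives (8), and J4 with (6) gives $E\le B\|w(0)\|$. A negative visitor was already in $I_k$ at $t_k$. By G1 and J5,
$$\frac1m\sum_{\text{visitors}}E=o(1).\tag{9}$$
Before $t_k''$, a visitor spends time at most $CE/\rho_k$ in transit. This part of $\int q$ is therefore $o(1)$.

Suppose that $t_k''$ is reached. After $t_k'$ we have $\pi_k\le p_k$, so
$$t_k''-t_k'\ge\Delta:=\frac{\log(3/2)}{\kappa_kp_k}.\tag{10}$$
Define $\mathcal K_k$ as the set of positive neurons in $\Omega_k$ at time $t_k'+\Delta/2$. Call the neurons still in transit at that time *slow*.

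A slow neuron has $E\ge c\rho_k/p_k$. By (9), the slow neurons have mass $o(1)p_k$. Hence $\mathcal K_k$ has mass at least $p_k/2$, and the stage ends within a further time $B/p_k$. Only slow neurons can be in transit during that time. The rest of $\int q$ is therefore also $o(1)$.

We now check the hypotheses at $t_{k+1}$.

**J1.** The new error is at most $2\varepsilon_k+C\varepsilon_k/\delta\le\varepsilon_{k+1}$.

**J2.** Apply item 2 of Lemma A.1 on $[t_k'+\Delta/2,\,t_k'']$. The coordinates keep increasing afterwards.

**J3.** By item 3 of Lemma A.1 and (10), every member of $\mathcal N_k$ has norm at least $c\rho_k/p_k$ at $t_k''$. Since $\bar H\ge0$, the subsequent loss of norm is at most
$$C\int_{t_k''}^{t_{k+1}}\|e_k\|\le C\delta\int_{t_k''}^{t_{k+1}}\gamma_k\le C\delta\rho_k/p_k .$$
These neurons remain in $I_k$ until $t_{k+1}$, and $|v|\ge c\|w\|$ on $I_k\setminus I_{k+1}$.

**J4 and J5.** Speeds in this stage are at most $C\rho_k$. A slow neuron therefore has norm at most $CE$ at time $t_k'+\Delta/2$. Since $1/p_k\le BE$, it satisfies
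$$\|w(t_{k+1})\|+1/p_k\le BE .$$
All neurons concerned by J4 and J5 are slow. The two statements follow from $E\le B\|w(0)\|$ for positive neurons, and from (9). ∎

By (8) and G1, the positive visitors of stage $k$ have mass at most
$$500\exp\big(-\Lambda/(Bp_{k-1})\big)\le\exp\big(-\sqrt\Lambda/p_{k-1}\big).\tag{11}$$
In particular, both $\pi_k$ and $p_k$ are at most $o(1)p_{k-1}$.

**Lemma A.4 (Control of the residual).** During stage $k$, we have $\|e_k\|^2\le\varepsilon_k^2+o(1)$.

*Proof.* We compute $\Theta\bar r$. A neuron outside $I_k$ has $J_j^T\bar r=0$. The neurons in transit contribute a vector of norm at most $Cq$.

For a positive neuron in $\Omega_k$, Proposition 3.3 gives
$$J_j^T\bar r=\pm\kappa_k\gamma_k\big(1,\tfrac32\xi_k\big).$$
Both coordinates of $(1,\frac32\xi_k)$ equal $1/2$, as do the two new entries of $a_k$. Hence $J_jJ_j^T\bar r$ differs from $\kappa_k\gamma_kh_k$ by an element of $V_k$ of norm at most $C\gamma_k$.

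In the equation
$$\dot e_k=-\Theta e_k-\Theta\bar r-\dot\gamma_kh_k,$$
these multiples of $h_k$ cancel. By (7),
$$\tfrac12\tfrac d{dt}\|e_k\|^2\le-cp_{k-1}\|\Pi_{V_k}e_k\|^2+C\pi_k\gamma_k\|\Pi_{V_k}e_k\|+Cq
\le\frac{C\pi_k^2\gamma_k^2}{p_{k-1}}+Cq .$$
Now use J1, $\pi_k/p_{k-1}=o(1)$, $\int\pi_k\gamma_k^2\le C$ and $\int q=o(1)$. ∎

The remaining step is to keep the removed neurons out. We show that the earlier cluster compensates for the new one by moving away from $I_k$. All positive neurons next to $I_k$ share this motion.

**Lemma A.5 (An empty strip).** At every time $t\in[t_k',\tau]$, each positive neuron outside $\mathcal N_k$ is at positive distance from $I_k$.

*Proof.* Write $\alpha'=\alpha_{\xi_{k-1}'}$. On $\Omega_{k-1}$, this coordinate is proportional to the distance from the line $v=\xi_{k-1}u$, which separates $\Omega_{k-1}$ from $I_k$. For the upper and lower halves of $\Omega_{k-1}$, define
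$$Z_\pm(t)=\int_{t_k}^t(\nabla\alpha')^T\nabla\Phi .$$
This is the change of $\alpha'$ for any positive neuron that remains in the corresponding half.

**Claim.** For $t\ge t_k'$ in stage $k$, both $Z_+(t)$ and $Z_-(t)$ are at least $c\rho_k/p_{k-1}$.

By (3), E1 and item 3 of Proposition 3.3, the change of $A(\xi_{k-1}')$ between $t_k$ and $t$ satisfies
$$\Delta A(\xi_{k-1}')\ge(\rho_k-\gamma_k)\,a_k(\xi_{k-1}')-C\varepsilon_k\ge c\rho_k .\tag{12}$$

*The case $k\ge2$.* The coordinate $\alpha'$ vanishes outside $I_{k-1}$ and on $I_k$. We bound the contributions to (12) from neurons outside $\mathcal K_{k-1}$.

- Negative neurons contribute at most $o(1)$, by J5.
- Positive neurons outside $\mathcal N_{k-1}$ contribute nothing, by E2.
- The set $\mathcal N_{k-1}\setminus\mathcal K_{k-1}$ has mass $o(1)p_{k-1}$. By (6), it contributes $o(1)$.

The rest comes from $\mathcal K_{k-1}$, so $p_{k-1}\max(Z_+,Z_-)\ge c\rho_k$.

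The difference $Z_+-Z_-$ is due only to the linear part of $\Phi$, whose gradient has norm at most $\nu_1$. By (6), $|Z_+-Z_-|\le C\rho_k$. Since $p_{k-1}=o(1)$, the claim follows.

*The case $k=1$.* Here the linear part must be computed. Since $t_1'<\infty$, some positive neuron lies outside $\mathcal K_0$. By G1, this forces $m\ge e^{\Lambda/3}/500$. All four masses in Proposition 4.2 are therefore $\frac14+o(1)$.

Let $b=(b_u,b_v)$ be the integral over $[t_1,t]$ of the gradient of the linear part of $\Phi$. On the two halves of $\Omega_0$, we have $\alpha'=\pm(v-u)/2$. Hence, for some $Z$,
$$Z_\pm=Z\pm\tfrac12(b_v-b_u).$$

Let $N=\frac1m\sum_{\mathcal K^-}|v(t)|$. Up to errors of size $C\delta\rho_1+o(1)$, the changes in (3) are as follows.

- $\mathcal K_0$ changes $A(-1)$ by $Z/2$ and changes $\ell$ by $b/2$.
- $\mathcal K^-$ changes $A(-1)$ by $-N$ and changes $\ell$ by $(b_u/2,\,Y)$, where $|Y|\le N$. Indeed, these neurons start on $v=0$ and stay in $\{-\frac12\le v/u\le0\}$. There $\alpha'=|v|$, and the even part of $\Phi$ has opposite $u$-derivatives on the two halves.
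- The motion of positive neurons inside $\Omega_1$ leaves $A(-1)$ unchanged. It changes $\ell$ by $\vartheta(1,\frac12)$ for some real $\vartheta$. This uses $\frac32\xi_1=\frac12$ and $\int\pi_1\|e_1\|\le C\delta\rho_1$.
- All other motion contributes $o(1)$, by Lemma A.3, Proposition 4.2 and (6).

By E1, $\|\ell\|\le C\varepsilon_1$ at both ends of the time interval. To the same accuracy,
$$b_u+\vartheta=0,\qquad \tfrac12b_v+Y+\tfrac12\vartheta=0,\qquad \tfrac12Z-N=\Delta A(-1).$$
Thus $b_v-b_u=-2Y$ to this accuracy. By (12),
$$Z_\pm\ge2\Delta A(-1)+2N-|Y|-C\delta\rho_1-o(1)\ge c\rho_1 .$$
This proves the claim.

**Conclusion.** By induction on $k$, it suffices to consider a neuron of $\mathcal N_{k-1}\setminus\mathcal N_k$. Suppose that it lies on the boundary of $I_k$ at a time $t\ge t_k'$.

By Lemma A.1 and E2, it has been outside $I_k$ throughout $[t_k,t]$. By (6), it has moved at most $C\delta\rho_{k-1}/p_{k-1}$. Comparing with J3, we see that it is now on the line $v=\xi_{k-1}u$. We also see that it has spent all of $[t_k,t]$ in one half of $\Omega_{k-1}$ or on this line.

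During stage $k$, the potential $\Phi$ is convex across this line. Indeed, its gradient on the side of $I_k$ has inward component at least $c\gamma_k$, while its gradient on the other side has norm at most $C\delta\gamma_k$.

The velocity of a neuron on the line is tangent to it almost everywhere. By F2, this velocity must then be the gradient on $\Omega_{k-1}$. So $\alpha'$ changes by exactly $Z_+$ or $Z_-$ during the stage. By the claim, it is at least $c\rho_k/p_{k-1}$ at time $\min(t,t_{k+1})$.

After $t_{k+1}$, it changes by at most $C\rho_{k+1}/p_{k-1}$, again by (6). Hence $\alpha'>0$ at time $t$, a contradiction. ∎

*Proof of Propositions 4.3 and 4.4.* Suppose $\tau<t_{K+1}$. Properties E1 and E2 hold at $\tau$, by continuity, J1 and the openness of the sets $I_k$.

Lemma A.4 shows that the inequality in E1 is strict at $\tau$. Lemma A.5 shows that no neuron is about to violate E2. Both properties therefore extend beyond $\tau$, which contradicts its definition. Thus $\tau=t_{K+1}$.

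If $t_k'<\infty$, then $\pi_k$ was positive at some earlier time in the stage. Lemma A.1 then gives $p_k>0$. The bounds in Proposition 4.4 are (10) and (11). ∎

### A.4 Global convergence

*Proof of Theorem 4.5.* In this proof, constants depend only on $X$, and the weights have their original scale.

Put $R=\Pi_{U_*}r$. The outputs of networks of all widths form the space $U_*$, so $L=L_*+\frac12\|R\|^2$ and $\Phi=\Phi_R$. Up to time $t$, every neuron has moved at most
$$S(t)=\chi\int_0^t\|R\| .$$

Let $S_*$ be a radius to be chosen, and suppose $m\ge\exp(C_X(1+S_*)^2)$. By the Markov and Chernoff inequalities, the following hold with probability at least $0.9$.

- $\|R(0)\|\le Y_0:=\|y\|+C_X$.
- Every unit lattice cube at distance $b\le S_*$ from the origin initially contains mass at least $\exp(-C_X(1+b)^2)$ of each sign.

Divide time into periods. A period that starts with $R=R_0$ ends when $\|R-R_0\|=c_X\|R_0\|$, where $c_X$ is small. By Lemma 3.2, the remaining length of the path of $R$ is at most $C_X\|R\|$. Hence $\|R\|$ halves within every $C_X$ periods.

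Consider a period that starts with $R_0\ne0$ and $S=S_0$. Choose a sign $s$ such that $\Psi=s\Phi_{R_0}$ has maximum $G\ge\|R_0\|/C_X$ on the unit sphere.

There are at most $3^n$ faces. So $[G/2,G]$ contains an open interval $(\lambda,\lambda+\Delta)$, with $\Delta=G/(4\cdot3^n)$, that contains none of the numbers $\|J_P^TR_0\|$. On the cone
$$\Gamma=\{w:\Psi(w)>\lambda\|w\|\},$$
all gradients of $\Psi$ along faces therefore have norm at least $\lambda+\Delta$.

For $c_X$ small, the velocity of a neuron of sign $s$ differs from this gradient by at most $\Delta/2$. In $\Gamma$, we then have
$$\tfrac d{dt}\big(\Psi(w)-\lambda\|w\|\big)\ge\|\dot w\|\big(\|\dot w\|-\Delta/2-\lambda\big)\ge0 .$$
Such a neuron stays in $\Gamma$ throughout the period, with speed at least $\|R\|/C_X$.

The cone $\Gamma$ contains a ball of radius $1/C_X$ about a unit vector. It therefore contains the $S_0$-neighborhood of a lattice cube within distance $C_X(1+S_0)$ of the origin. If this distance is at most $S_*$, the neurons of sign $s$ in $\Gamma$ have mass at least $\exp(-C_X(1+S_0)^2)$. By Lemma 3.2, $S$ increases during the period by at most
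$$C_XY_0\exp\big(C_X(1+S_0)^2\big).$$

At most $C_X\log((2+\|y\|)/\epsilon)$ periods begin before $\frac12\|R\|^2\le\epsilon$. Iterating the last bound, $S$ stays below a tower $\bar S$ whose height is of this order. Take $S_*=C_X(1+\bar S)$. The time needed to reach accuracy $\epsilon$ is at most $\bar S/\sqrt\epsilon$. Increasing $C_X$ gives the theorem. ∎

*Proof of Proposition 4.6.* By homogeneity and a change of time, this is the flow of Section 2 with initial weights $m^{1-\beta}N(0,I)$.

For $m\ge C$, the following hold with probability at least $0.9$.

- $\|r(0)\|\le\|y\|+Cm^{1/2-\beta}\le\|y\|+C$.
- Each partition contains mass at least $c$ at distance at least $cm^{1-\beta}$ from its boundary.

By Lemma 3.2, the average path length is at most $C(1+\|y\|)$. Once $m^{1-\beta}\ge2^{\mathrm{poly}(n)}$, Markov's inequality shows that each partition keeps mass at least $c/2$ forever.

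The gradients on all partitions determine a vector in the range of $T$, with condition number at most $C$. Hence $r^T\Theta r\ge c\|r\|^2$ at all times, and the loss decays exponentially. ∎
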